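# Minimax Estimation on Every Pattern Graph via Priced Balancing Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

With a single missing pattern, balancing weights estimate a mean at the parametric rate when the outcome regression lies in the span of the balanced functions. Apart from overlap, nothing has to be known about the propensity. With multiple non-monotone patterns, weights are multiplied along a pattern graph and errors may accumulate. We determine how much accumulation is unavoidable. For every regular pattern graph, we find the minimax risk when the regressions are correctly specified, the odds are unknown, and the complete-case probability is at least $\delta$. The bounds match up to a factor polynomial in the number of basis functions and in $\log N$. They are attained by new balancing weights, computed from one convex program per pattern.

For deep available-case graphs with $m\ge2$ patterns per layer, we obtain the exact rate exponent. It equals $1/2$ if and only if $(1-\delta)/\delta\le2\sqrt{m-1}/m$. For the available-case graph on all patterns of $d$ variables, accuracy $\varepsilon\in[e^{-d},d^{-2}]$ takes $\{\log(1/\varepsilon)\}^de^{O(d)}$ observations, which is superpolynomial in the number of patterns.

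## 1 Introduction

Records in surveys and clinical studies are often incomplete, and different records lack different variables. In the classification of Rubin (1976), such non-monotone missingness is usually best treated as missing not at random, so an identifying assumption is needed. Pattern mixture models supply one by borrowing the distribution of the missing variables from better observed patterns. Examples are the complete-case restriction of Little (1993) and the available-case restriction of Molenberghs et al. (1998). Chen (2022) unified such assumptions through pattern graphs, under which the inverse propensity is a sum, over the paths of the graph, of products of local odds. Later work has developed models for these odds (Suen and Chen, 2026; Cho, Kim and Berg, 2026).

Balancing weights are a popular alternative to fitted propensities (Zubizarreta, 2015; Zhao, 2019). Much of their appeal is that they work when the balanced functions span the outcome regression, even if the propensity is modeled incorrectly or not at all (Zhao and Percival, 2017; Athey, Imbens and Wager, 2018). Dong, Wong and Chan (2025) brought balancing to pattern graphs. They observed that local errors can escalate when multiplied along paths, and proposed a sequential procedure as a remedy. Their theory treats a fixed graph and odds that can be estimated well. It leaves open whether balancing can control the escalation by itself, and how the answer depends on the graph.

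Related questions have been studied when the stages are totally ordered in time. Viviano and Bradic (2021) balance recursively without a propensity model, over a fixed number of periods. Li and Jiang (2026) give data-dependent bounds for recursive moment matching. Wang, Foster and Kakade (2021) and Jia et al. (2024) prove lower bounds for policy evaluation that are exponential in the horizon, under coverage conditions on features or on marginal distributions. Jia et al. also show that the difficulty is governed by overlap in an aggregated model, an idea behind our lower bound. None of these works treats partially ordered patterns, where incomparable patterns draw on the same donors.

In this paper, we characterize the minimax risk for every regular pattern graph by an explicit ratio of two sums over the graph. The matching estimator propagates a *price* alongside each weight, which discourages repeated use of the same donors. The characterization shows that non-monotonicity has a cost of its own. For monotone dropout, a complete-case probability above one half preserves the exponent $1/2$. For non-monotone graphs, no complete-case probability below one does so.

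## 2 Missing data assumptions

### 2.1 Preliminaries

Let $L\in\mathbb R^d$ be the full data, and let $R\in\mathcal R\subseteq\{0,1\}^d$ indicate the observed coordinates. The variables observed in pattern $r$ are denoted by $L^{[r]}$. We observe $N$ independent copies of $(L^{[R]},R)$.

The set $\mathcal R$ contains the complete pattern $1_d$, and each of its patterns observes at least one variable. Some patterns may have probability zero. Put $\mathcal R_0=\mathcal R\setminus\{1_d\}$, assumed nonempty. Sums over patterns run over $\mathcal R_0$ unless stated otherwise.

Patterns are ordered coordinatewise. A *chain* is a possibly empty sequence $r_1<\dots<r_k$ in $\mathcal R_0$. The *depth* $H$ is the largest length of a chain.

The parameter of interest is $\theta=\mathbb E\{\psi(L)\}$ for a known function with $|\psi|\le1$. For instance, $\psi$ may be one coordinate of an estimating function at a given parameter value. Each $r\in\mathcal R_0$ has a known vector $\Phi^r(l^{[r]})$ of $K_r\ge1$ basis functions, with $\sum_rK_r\le K$.

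### 2.2 Regular pattern graphs

A regular pattern graph $G$ assigns to each $r\in\mathcal R_0$ a nonempty set of parents $\mathsf{Pa}(r)\subseteq\{s\in\mathcal R:s>r\}$. It encodes the assumption that, for some finite odds functions $O^r$,

$$
P(R=r\mid L)=O^r(L^{[r]})\,P\{R\in\mathsf{Pa}(r)\mid L\},\qquad r\in\mathcal R_0. \tag{1}
$$

The regression associated with pattern $r$ is

$$
u^r(L^{[r]})=\mathbb E\{\psi(L)\mid L^{[r]},R\in\mathsf{Pa}(r)\}.
$$

By (1), it is also the conditional mean of $\psi$ given $L^{[r]}$ and $R=r$. We write $\mathsf 1_r$ and $\mathsf 1_{\mathsf{Pa}(r)}$ for the indicators of $R=r$ and $R\in\mathsf{Pa}(r)$.

We call $G$ *anchored* if $1_d\in\mathsf{Pa}(r)$ for every $r\in\mathcal R_0$. The complete-case graph is anchored. So is the *available-case graph*, in which $\mathsf{Pa}(r)=\{s\in\mathcal R:s>r\}$.

### 2.3 The modulus of a pattern graph

Fix $\delta\in(0,1)$ and an anchored graph $G$. Put

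$$
\kappa=\frac{1-\delta}{\delta},\qquad \chi(z)=\frac{(1-\delta)z}{1+\delta z},\qquad \lambda=1+\frac1H .
$$

For $r<t$, let $\omega_{rt}=1$ if $t\in\mathsf{Pa}(r)$, and $\omega_{rt}=\delta$ otherwise. For a chain $\Xi=(r_1<\dots<r_k)$, let $\omega(\Xi)=\prod_{j<k}\omega_{r_jr_{j+1}}$. The chains with $\omega(\Xi)=1$ correspond to the directed paths that start at $1_d$. We call them *paths* and denote their set by $\Pi$.

For $z\in[0,\infty)^{\mathcal R_0}$, define

$$
F_G(z)=\sum_{\Xi\in\Pi}\prod_{r\in\Xi}\chi(z_r),\qquad
S_G(z)=\sum_{\text{chains }\Xi}\omega(\Xi)\prod_{r\in\Xi}z_r .
$$

The empty chain contributes $1$ to both sums. The *modulus* of $G$ is

$$
\Omega_G(n)=\sup_{z\ge0}\frac{F_G(z)}{\max\{S_G(z),\sqrt{nS_G(z)}\}} . \tag{2}
$$

Since $F_G\le S_G$, and $z=0$ is allowed, we have $n^{-1/2}\le\Omega_G(n)\le1$ for $n\ge1$. Also, $\Omega_G(n)\le\sqrt{N/n}\,\Omega_G(N)$ for $n\le N$.

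The lower bound gives (2) an interpretation. A rare group of complete cases has probability about $1/S_G$, and an analyst who cannot learn the odds must give it weight about $F_G$. The resulting error is $F_G/S_G$ if the group is absent from the sample, and $F_G/\sqrt{NS_G}$ otherwise.

## 3 The proposed method

Throughout this section, $G$ is anchored.

### 3.1 Balancing conditions

Given bounded functions $\hat O^r(l^{[r]})\ge0$, define weights by

$$
A^t=1+\sum_{r:\,t\in\mathsf{Pa}(r)}\hat O^rA^r,\qquad t\in\mathcal R. \tag{3}
$$

The recursion starts from the least observed patterns, and $A^t$ is a function of $l^{[t]}$. The final weight is $A^{1_d}=\sum_{\Xi\in\Pi}\prod_{r\in\Xi}\hat O^r$. It equals $1/P(R=1_d\mid L)$ when the odds are correct.

Multiply (3) by $\mathsf 1_t\psi$, sum over $t\in\mathcal R$, and take expectations. Conditioning on $L^{[r]}$ in the terms belonging to $r$ gives

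$$
\mathbb E(\mathsf 1_{1_d}A^{1_d}\psi)-\theta=\sum_r\mathbb E\{(\mathsf 1_{\mathsf{Pa}(r)}\hat O^r-\mathsf 1_r)A^ru^r\}. \tag{4}
$$

We should therefore balance $A^r\Phi^r$ between $r$ and its parents. This is the order of recursion used by Viviano and Bradic (2021), and the reverse of the one used by Dong, Wong and Chan (2025).

### 3.2 Prices

Many choices of odds satisfy these balancing conditions. To choose among them, write $\hat O^r=\lambda\chi(\hat z^r)$ and define the prices

$$
C^t=1+\sum_{r<t}\omega_{rt}J^r,\qquad J^r=\hat z^rC^r,\qquad \Gamma^r=C^r+\delta J^r . \tag{5}
$$

They obey the following inequality, whatever the true odds are.

**Lemma 3.1.** *Suppose that $P(R=1_d\mid L)\ge\delta$. For any bounded nonnegative functions $\hat z^r$,*

$$
\sum_r\mathbb E(\mathsf 1_r\Gamma^r)\le(1-\delta)(1+V),\qquad\text{where } V=\sum_r\mathbb E(\mathsf 1_{\mathsf{Pa}(r)}J^r).
$$

Note that $\hat O^r\Gamma^r=\lambda(1-\delta)J^r$. If each $\hat O^r$ also balanced $\Gamma^r$, the lemma would give $\lambda V\le1+V$, that is, $V\le H$. The loss below is designed to produce this inequality.

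### 3.3 Sequential estimation using priced balancing

Let $n=N/(H^2K\log^2N)$. If $n\le1$, set $\hat\theta=0$. Otherwise, form $H+1$ disjoint folds of size $N_0=\lfloor N/(H+1)\rfloor$, with empirical measures $\mathbb P_1,\dots,\mathbb P_{H+1}$. Let $h(r)$ be the length of the longest chain ending at $r$.

Suppose that all patterns below $r$ have been fitted, so that $A^r$ and $C^r$ are known functions. For $\alpha\in\mathbb R^{K_r}$, put

$$
p_\alpha=A^r\,\alpha^\intercal\Phi^r,\qquad
z_\alpha=\frac{\{\min(p_\alpha,n)-C^r\}_+}{\delta C^r},\qquad
\rho_\alpha=\mathsf 1_{C^r<n}\min\{1,(2-p_\alpha/n)_+\}.
$$

The factor $\rho_\alpha$ discards weight that is too expensive to pass on. The balancing equation is

$$
\mathbb P_{h(r)}\big[\{\mathsf 1_{\mathsf{Pa}(r)}\lambda\chi(z_\alpha)-\mathsf 1_r\rho_\alpha\}A^r\Phi^r\big]=0. \tag{6}
$$

**Lemma 3.2.** *Equation (6) always has a solution. Its solutions are the minimizers of a continuously differentiable convex function of $\alpha$.*

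**Algorithm 1 (Priced balancing).** Visit the patterns $r\in\mathcal R_0$ in increasing order of $h(r)$.

- **Step 1:** Compute $A^r$ and $C^r$ from (3) and (5).
- **Step 2:** Let $\hat\alpha^r$ be the solution of (6) with the smallest Euclidean norm.
- **Step 3:** Set $\hat z^r=z_{\hat\alpha^r}$ and $\hat O^r=\lambda\chi(\hat z^r)$.
- **Output:** $\hat\theta=\mathbb P_{H+1}(\mathsf 1_{1_d}A^{1_d}\psi)$.

The weights are at least one and do not depend on $\psi$. The algorithm neither enumerates paths nor evaluates the modulus.

## 4 Minimax properties

We first give a lower bound for all estimators, and then show that Algorithm 1 attains it.

**Assumption 4.1.**

- **A:** The identifying assumption (1) holds.
- **B:** $P(R=1_d\mid L)\ge\delta$ almost surely.
- **C:** For each $r\in\mathcal R_0$, there is a vector $\beta^r$ such that $|u^r-\beta^{r\intercal}\Phi^r|\le\Delta$ almost surely on $\{R\in\mathsf{Pa}(r)\}$, where $\Delta\in[0,1]$.

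No smoothness of the odds is assumed. There are also no conditions on the magnitudes or the Gram matrices of the bases. Define

$$
\mathfrak R_N=\sup_{\psi,\Phi}\ \inf_{\hat\theta}\ \sup_P\ \mathbb E_P|\hat\theta-\theta| .
$$

The outer supremum is over functions $|\psi|\le1$ and bases of total dimension at most $K$. The inner one is over laws that satisfy Assumption 4.1 with $\Delta=0$.

**Theorem 4.2.** *Let $G$ be a regular pattern graph, and let $K\ge2|\mathcal R_0|$.*

*(i) If $G$ is anchored, then $\mathfrak R_N\ge\Omega_G(N)/(44H)$.*

*(ii) If $G$ is not anchored, then $\mathfrak R_N\ge(1-\delta)/(1+\delta)$ for every $N$.*

**Theorem 4.3.** *Let $G$ be anchored and $N\ge3$. Under Assumption 4.1, the estimator of Algorithm 1 satisfies*

$$
\mathbb E|\hat\theta-\theta|\le c_\delta H\left\{\Omega_G\!\left(\frac{N}{H^2K\log^2N}\right)+\Delta\right\},
$$

*where $c_\delta$ depends only on $\delta$.*

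The proofs are in Appendices B and C. For every anchored graph and $K\ge2|\mathcal R_0|$, the two theorems give

$$
\frac{\Omega_G(N)}{44H}\ \le\ \mathfrak R_N\ \le\ c_\delta H^2\sqrt K\,(\log N)\,\Omega_G(N). \tag{7}
$$

Since $H\le K$, the two sides differ by a factor polynomial in $K$ and $\log N$. The effect being measured can be exponential or factorial in the depth, as Section 5 shows. Approximation error, in contrast, is amplified at most linearly in the depth.

*Remark (the role of the odds).* The accumulation comes from ignorance of the odds. With a known propensity, inverse weighting has risk at most $(\delta N)^{-1/2}$ on every graph.

More generally, take an anchored graph and any fixed estimates $\tilde O^r\ge0$. Let $\tilde A^t$ be computed from (3), truncating at $1/\delta$ at each step. Let $A_*^t\le A_*^{1_d}\le1/\delta$ be the true weights. Then

$$
|\tilde A^t-A_*^t|\le\sum_{r:\,t\in\mathsf{Pa}(r)}\big(O^r|\tilde A^r-A_*^r|+\delta^{-1}|\tilde O^r-O^r|\big).
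$$

Multiply by $\mathsf 1_t$, sum over $t\in\mathcal R$, take expectations, and cancel terms using (1). This gives

$$
\mathbb E\big(\mathsf 1_{1_d}|\tilde A^{1_d}-A_*^{1_d}|\big)\le\delta^{-1}\sum_r\mathbb E\big(\mathsf 1_{\mathsf{Pa}(r)}|\tilde O^r-O^r|\big).
$$

Thus errors in estimated odds need only add. On a deep graph, correct odds models and correct regression models are of very different value.

*Remark (scope).* The risk $\mathfrak R_N$ is a worst case over $\psi$ and the bases, so particular problems may be easier. The algorithm needs a valid lower bound $\delta$, and we do not claim that the polynomial factors in (7) are optimal. Theorem 4.2(ii) reflects the fact that Assumption 4.1.B does not guarantee donors in a graph that is not anchored. Further positivity conditions for such graphs define different models, which we do not treat.

## 5 Examples

### 5.1 Layered graphs

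Consider a study with $H$ visits, $m$ items per visit, and a final outcome. A subject who leaves at a given visit has answered all earlier items and one of the current items. The incomplete patterns then form $H$ layers of $m$ mutually incomparable patterns, and each layer lies entirely below the next. Let $G$ be the available-case graph, and define

$$
\gamma_m(\delta)=1-\sup_{z>0}\frac{\log\{1+m\chi(z)\}}{\log(1+mz)} .
$$

**Corollary 5.1.** *Fix $m$ and $\delta$. If $H/\log N\to\infty$ and $2mH\le K=N^{o(1)}$, then*

$$
\mathfrak R_N=N^{-\min\{\gamma_m(\delta),\,1/2\}+o(1)} .
$$

*For $m\ge2$, the exponent equals $1/2$ if and only if*

$$
\frac{1-\delta}{\delta}\le\frac{2\sqrt{m-1}}{m}. \tag{8}
$$

*Moreover, $\gamma_1(\delta)=\delta$, and $\gamma_m(\delta)\log m\to\log\{1/(1-\delta)\}$ as $m\to\infty$.*

The case $m=1$ is monotone dropout. At $\delta=1/2$, the exponent is $1/2$ for $m\le2$, about $0.385$ for $m=10$, and about $0.226$ for $m=100$. For every $\delta<1$, it tends to zero as the layers widen. This happens already with $O(\log^2N)$ patterns and two basis functions per pattern.

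### 5.2 Available-case graphs with all patterns

For available-case graphs, the variance is governed by the number of paths, although only one regression per pattern is unknown. Put $a=(1-\delta)/(1+\delta)$.

**Corollary 5.2.** *For every available-case graph,*

$$
a^H\min\{1,\sqrt{|\Pi|/N}\}\le\Omega_G(N)\le\delta^{-H/2}\sqrt{|\Pi|/N}. \tag{9}
$$

*Suppose further that $\mathcal R$ consists of all $2^d-1$ nonzero patterns and that $2|\mathcal R_0|\le K\le4^d$. Let $N(\varepsilon)$ be the smallest $N$ with $\mathfrak R_N\le\varepsilon$. For fixed $\delta$ and $d\to\infty$, uniformly over $e^{-d}\le\varepsilon\le d^{-2}$,*

$$
\log N(\varepsilon)=d\log\log(1/\varepsilon)+O(d).
$$

In this graph $d!\le|\Pi|\le d^d$, so (9) describes a variance inflation of $d!\,e^{O(d)}$. In terms of the number of patterns,

$$
N(\varepsilon)=|\mathcal R|^{\log_2\log(1/\varepsilon)+O(1)}.
$$

With a known propensity, $\lceil1/(\delta\varepsilon^2)\rceil$ observations would suffice.

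## Appendix A. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* By (5), for each $t\in\mathcal R_0$,

$$
\Gamma^t\le1+\delta\sum_rJ^r+(1-\delta)\sum_{r:\,t\in\mathsf{Pa}(r)}J^r .
$$

Write $\pi_t=P(R=t\mid L)$. Since $\sum_{t\in\mathcal R_0}\pi_t\le1-\delta$,

$$
\sum_t\pi_t\Gamma^t\le(1-\delta)\Big\{1+\sum_rJ^r\Big(\delta+\sum_{t\in\mathsf{Pa}(r)\cap\mathcal R_0}\pi_t\Big)\Big\}.
$$

We have $\delta\le\pi_{1_d}$ and $1_d\in\mathsf{Pa}(r)$. The inner parenthesis is therefore at most $P\{R\in\mathsf{Pa}(r)\mid L\}$. Taking expectations completes the proof. ∎

*Proof of Lemma 3.2.* Only units with $C^r<n$ contribute to (6). Among these units in fold $h(r)$, let $i$ index those with $R\in\mathsf{Pa}(r)$, and let $j$ index those with $R=r$. Minimize

$$
-\lambda\kappa\sum_iC^r_i\log\Big(1-\frac{o_i}{\lambda\kappa}\Big)+\frac n2\sum_j(2-\rho_j)^2
$$

subject to

$$
0\le o_i\le\lambda\kappa(1-C^r_i/n),\qquad 0\le\rho_j\le1,\qquad \sum_io_iA^r_i\Phi^r_i=\sum_j\rho_jA^r_j\Phi^r_j .
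$$

The feasible set is a compact polytope containing zero, and the objective is smooth and convex near it. Hence a minimizer exists, and the equality constraint has a Lagrange multiplier $\alpha$. Minimizing the Lagrangian in each coordinate gives $o_i=\lambda\chi(z_{\alpha,i})$ and $\rho_j=\rho_{\alpha,j}$. So $\alpha$ solves (6).

Each summand of (6) is $\Phi^r$ times a continuous nondecreasing function of $\alpha^\intercal\Phi^r$. The left side of (6) is therefore the gradient of a continuously differentiable convex function. ∎

## Appendix B. Proof of Theorem 4.2

**Proof sketch:** Each pattern receives its own subpopulation, in which a hidden mark allows the pattern to occur. All patterns share one small group of donors. We construct two hypotheses that look alike outside this group. The marks are hidden in randomly permuted labels, following Robins and Ritov (1997); Jia et al. (2024) use a related device. Standard additive secret sharing places the construction on the prescribed patterns.

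*Proof of (i).* Fix $z\ge0$, and write $F=F_G(z)$ and $S=S_G(z)$.

**Step 1: constants.** Working down from the largest patterns, define

$$
E_r=1+\sum_{t>r}\omega_{rt}y_t,\qquad y_r=z_rE_r .
$$

Expanding this recursion gives $1+\sum_ry_r=S$. Put $g=H^{-1}\min\{1,\sqrt{S/N}\}$, and define $D_r$ and $v_r$ by

$$
D_r=1+\lambda\delta\sum_{t\ge r}y_t+(1-\delta)\sum_{t\in\mathsf{Pa}(r)}y_t,\qquad
D_rv_r=g+(1-\delta)\sum_{t\in\mathsf{Pa}(r)}y_tv_t . \tag{10}
$$

As usual, these sums exclude $1_d$. By induction, $0\le v_r\le g\le1/H$. Since $D_r\le\lambda E_r(1+\delta z_r)$, we also have

$$
x_r:=(1-\delta)y_r/D_r\ge\chi(z_r)/\lambda . \tag{11}
$$

**Step 2: latent variables.** A unit has a type $T\in\mathcal R$, a mark $I\in\{0,1\}$, and a sign $Y\in\{-1,1\}$. Given $(T,I)$, the variables $R$ and $Y$ are independent. Under the alternative hypothesis, their laws are as follows, for $t\in\mathcal R_0$.

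| $(T,I)$ | Mass | Pattern $R$ | Mean of $Y$ |
|---|---|---|---|
| $(1_d,0)$ | $1$ | $1_d$ | $g$ |
| $(t,1)$ | $y_t$ | $t$ with probability $1-\delta$, otherwise $1_d$ | $v_t$ |
| $(t,0)$ | $\delta y_t/H$ | $1_d$ | $-Hv_t$ |

Probabilities are the masses divided by their total $S'$, which lies in $[S,2S]$. The null hypothesis is the same, with $g$ and all $v_t$ replaced by zero. Under both hypotheses,

$$
\text{the complete cases of type }t\in\mathcal R_0\text{ have mass }\lambda\delta y_t\text{ and mean sign }0. \tag{12}
$$

Under the null, $\mathbb EY=0$. Under the alternative, (10) and (11) give

$$
\theta_1:=\mathbb EY=\frac{g+(1-\delta)\sum_ty_tv_t}{S'}=\frac g{S'}\sum_{\Xi\in\Pi}\prod_{r\in\Xi}x_r\ge\frac{gF}{2eS}. \tag{13}
$$

The last step uses $\lambda^H\le e$.

**Step 3: the data.** Take a large integer $q$. For each $r\in\mathcal R_0$, fix a bijection

$$
\sigma_r:\{0,1\}\times\{1,\dots,q\}\to\{2,\dots,2q+1\}.
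$$

Its values are called labels. A label is *marked* if the first coordinate of its preimage is $1$. Each unit draws independent uniform variables $U_r\in\{1,\dots,q\}$. Set $X_{1_d}=Y$ and, for $r\in\mathcal R_0$,

$$
X_r=\begin{cases}\sigma_r(\mathsf 1_{T=r,\,I=1},U_r),& r\le T,\\ Y,& r>T,\\ 0,&\text{otherwise.}\end{cases}
$$

Regard each $X_r$, $r\in\mathcal R$, as a residue modulo $2q+3$. Split it into one share for each coordinate observed in $r$. The shares are uniform subject to having sum $X_r$, and the splitting uses fresh randomness for each $r$. Let the $j$th coordinate of $L$ be a real number that encodes all shares assigned to coordinate $j$.

Any proper subset of the shares of one message is uniform and independent of that message. Hence $L^{[r]}$ determines $(X_s)_{s\le r}$. Given these messages, $L^{[r]}$ is independent of $(T,I,Y,R)$, and its law depends on neither the hypothesis nor $\sigma$. Take

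$$
\psi(L)=X_{1_d},\qquad \Phi^r=(\mathsf 1_{X_r\ge2},\ X_r\mathsf 1_{X_r\le1})^\intercal .
$$

These functions also depend on neither the hypothesis nor $\sigma$.

**Step 4: the assumptions hold.** We have $P(R=1_d\mid L)\in\{\delta,1\}$. Since $G$ is anchored, (1) holds with $O^r=\kappa$ when $X_r$ is marked and $O^r=0$ otherwise.

We claim that $u^r=(v_r,1)\Phi^r$ under the alternative. Condition on $(X_s)_{s\le r}$ and $R\in\mathsf{Pa}(r)$, and consider four cases.

1. If $X_r=\pm1$, then $Y=X_r$.

2. If $X_r=0$, then $T$ is incomparable with $r$, which forces $R=1_d$. Given $T$, the messages $(X_s)_{s\le r}$ are zeros or unmarked labels, and are independent of $(I,Y,R)$. The conditional mean is zero by (12).

3. If $X_r$ is marked, then $(T,I)=(r,1)$, and the conditional mean is $v_r$.

4. If $X_r$ is an unmarked label, then $T>r$ or $(T,I)=(r,0)$. All of $(X_s)_{s\le r}$ are unmarked labels and carry no further information. By (12), the units in this case with $R\in\mathsf{Pa}(r)$ have total mass $D_r-\delta y_r$. The integral of $Y$ over them is
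$$
g+(1-\delta)\sum_{t\in\mathsf{Pa}(r)}y_tv_t-\delta y_rv_r=(D_r-\delta y_r)v_r .
$$
So the conditional mean is again $v_r$.

The same argument gives $u^r=(0,1)\Phi^r$ under the null. Both hypotheses thus satisfy Assumption 4.1 with $\Delta=0$, for every $\sigma$.

**Step 5: indistinguishability.** Draw the bijections $\sigma_r$ independently and uniformly, once for the whole sample. Let $\mathcal E$ be the event that, for every $r$, the $N$ sampled values of $U_r$ are distinct. It is independent of the latent variables, and $P(\mathcal E^c)\le|\mathcal R|N^2/q$.

On $\mathcal E$, the labels for each $r$ form a uniform sample without replacement, whatever the marks are. An incomplete unit has $R=T$, so it can decode only labels. Given $\mathcal E$, the observed sample is therefore generated from the reduced records $(T,R,Y\mathsf 1_{1_d})$ by a randomization common to both hypotheses.

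By (12), the two laws of a reduced record differ only in the sign of units of type $1_d$. Their chi-square divergence is $g^2/S'\le1/N$. The Kullback–Leibler divergence for $N$ records is then at most one. By Pinsker's inequality, the total variation distance between the two mixtures is at most $2^{-1/2}+P(\mathcal E^c)$. This is at most $3/4$ for large $q$.

For any estimator, the sum of the two average risks is consequently at least $\theta_1/4$. By (13),

$$
\mathfrak R_N\ge\frac{\theta_1}8\ge\frac1{16eH}\cdot\frac{F}{\max\{S,\sqrt{NS}\}} .
$$

Taking the supremum over $z$ and using $16e<44$ proves (i). ∎

*Proof of (ii).* Suppose that $1_d\notin\mathsf{Pa}(r)$. Choose a parent $s$ of $r$, a directed path from $1_d$ to $s$, and a coordinate observed in $s$ but not in $r$. Let $\psi\in\{-1,1\}$ be this coordinate, and let all other coordinates be constant. Use the basis $\psi$ for patterns that observe it, and the basis $1$ for the others.

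Give the complete cases mass $1$ at each value of $\psi$. Put incomplete mass $\kappa$ at $\psi=\sigma$, where $\sigma\in\{-1,1\}$. Of this mass, spread $\eta\in(0,\kappa)$ evenly over the incomplete patterns on the chosen path, and give the rest to $r$.

After normalization, Assumption 4.1 holds with $\Delta=0$. In particular, both sides of (1) for pattern $r$ vanish at $\psi=-\sigma$. We have $\theta=\sigma\kappa/(2+\kappa)$, and the sample laws for $\sigma=\pm1$ are within $N\eta$ in total variation. Letting $\eta\to0$ gives

$$
\mathfrak R_N\ge\frac{\kappa}{2+\kappa}=\frac{1-\delta}{1+\delta}.\qquad∎
$$

## Appendix C. Proof of Theorem 4.3

**Proof sketch:** The modulus bounds each weight in terms of its price. The balancing equation and Lemma 3.1 bound the expected total price by a multiple of $H$. These two facts control the imbalance, the discarded weight, and the final sampling error.

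*Proof.* If $n\le1$, then $\Omega_G(n)=1$ and the claim is trivial. Assume that $n>1$, and write $\Omega=\Omega_G(n)$.

The letter $c$ denotes constants that depend only on $\delta$. The operator $P$ integrates over a new observation, holding the fitted functions fixed. Put

$$
\tau_r=\frac{3K_r\log(2N_0+2)}{N_0},\qquad \tau=\sum_r\tau_r,\qquad V=\sum_rP(\mathsf 1_{\mathsf{Pa}(r)}J^r).
$$

Since $N_0\ge N/(4H)$ and $2N_0+2\le N^2$,

$$
n\tau\le\frac{24}{H\log N},\qquad n\le4N_0 . \tag{14}
$$

The functions $A^r$ and $C^r$ depend only on folds before $h(r)$. Every use of Lemma E.1 below is conditional on those folds.

**Step 1: weights and prices.** For every $t\in\mathcal R$, we claim the pointwise bounds

$$
A^t\le eC^t,\qquad A^t\le\frac e\delta\,\Omega\max\{C^t,\sqrt{nC^t}\}. \tag{15}
$$

Fix a point, and set $z_r=\hat z^r\mathsf 1_{r<t}$. By (3), $A^t-1$ is the sum of $\prod_j\lambda\chi(z_{r_j})$ over nonempty paths $r_1<\dots<r_k$ with $t\in\mathsf{Pa}(r_k)$. By (5), $C^t-1$ is the sum of $\omega_{r_kt}\,\omega(\Xi)\prod_jz_{r_j}$ over nonempty chains $\Xi$ below $t$.

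Since $\chi(z)\le z$ and $\lambda^H\le e$, the first bound follows. The same expansions give $A^t\le eF_G(z)$ and $S_G(z)\le C^t/\delta$. The second bound then follows from (2).

**Step 2: the total price.** Fix $r$, and write $p=p_{\hat\alpha^r}$ and $\rho=\rho_{\hat\alpha^r}$. By construction, $\Gamma^r=\max\{C^r,\min(p,n)\}$. If $\hat O^r>0$, then $p\ge\Gamma^r$. Hence, pointwise,

$$
\hat O^rp\ge\lambda(1-\delta)J^r,\qquad \rho p\le\min(\Gamma^r,n).
$$

The second inequality uses $(2-p/n)p\le n$. Taking the inner product of (6) with $\hat\alpha^r$ gives

$$
\lambda(1-\delta)\,\mathbb P_{h(r)}(\mathsf 1_{\mathsf{Pa}(r)}J^r)\le\mathbb P_{h(r)}\{\mathsf 1_r\min(\Gamma^r,n)\}.
$$

The two integrands are continuous nondecreasing functions of $\alpha^\intercal\Phi^r$, evaluated at $\hat\alpha^r$. They are nonnegative and bounded by $n/\delta$ and $n$, respectively.

Apply Lemma E.1(a) to both sides, sum over $r$, and use Lemma 3.1. For $\eta\in(0,1]$, this yields

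$$
\lambda(1-\eta)\,\mathbb EV\le(1+\eta)(1+\mathbb EV)+cn\tau/\eta .
$$

Here $\mathbb EV$ is finite because each $J^r$ is bounded. Take $\eta=1/(6H)$, so that $\lambda(1-\eta)-(1+\eta)\ge1/(2H)$. By (14), $\mathbb EV\le cH$.

Define $Q^r=\mathsf 1_{\mathsf{Pa}(r)}J^r+\mathsf 1_r\Gamma^r$. A second use of Lemma 3.1 gives

$$
\sum_r\mathbb E\,PQ^r\le cH . \tag{16}
$$

**Step 3: the bias.** Let $\tilde u^r=\beta^{r\intercal}\Phi^r$. Since $P\{R\in\mathsf{Pa}(r)\mid L\}\ge\delta$, the bounds $|u^r-\tilde u^r|\le\Delta$ and $|\tilde u^r|\le2$ hold almost surely. The $r$th term of (4) is the sum of

$$
\begin{aligned}
B_1^r&=P\{(\mathsf 1_{\mathsf{Pa}(r)}\hat O^r-\mathsf 1_r\rho)A^r\tilde u^r\},\\
B_2^r&=P\{(\mathsf 1_{\mathsf{Pa}(r)}\hat O^r-\mathsf 1_r\rho)A^r(u^r-\tilde u^r)\},\\
B_3^r&=-P\{\mathsf 1_r(1-\rho)A^ru^r\}.
\end{aligned}
$$

We will use $\hat O^r\le2\min(\hat z^r,\kappa)$ and $C^r\le\Gamma^r$.

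The empirical counterpart of $B_1^r$ is zero by (6). Splitting $\tilde u^r$ into its positive and negative parts leaves four nonnegative families,

$$
\mathsf 1_{\mathsf{Pa}(r)}\lambda\chi(z_\alpha)A^r\tilde u^r_\pm
\qquad\text{and}\qquad
\mathsf 1_r\rho_\alpha A^r\tilde u^r_\pm .
$$

Each is continuous and monotone in $\alpha^\intercal\Phi^r$, and vanishes unless $C^r<n$. On that set, (15) gives $(A^r)^2\le c\Omega^2nC^r$. Each family is therefore bounded by $b=c\Omega n$, and its square at $\hat\alpha^r$ is at most $c\Omega^2nQ^r$. Lemma E.1(b) gives

$$
\mathbb E|B_1^r|\le c\Omega\,(\mathbb E\,PQ^r+n\tau_r\log N).
$$

The first bound in (15) gives $|B_2^r|\le c\Delta\,PQ^r$.

If $\rho<1$, then $C^r\ge n$ or $p>n$. In either case, $\Gamma^r=\max(C^r,n)$. The second bound in (15) then gives $A^r\le c\Omega\Gamma^r$, so $|B_3^r|\le c\Omega\,PQ^r$.

Summing over $r$, and using (14) and (16), we obtain

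$$
\mathbb E\,|P(\mathsf 1_{1_d}A^{1_d}\psi)-\theta|\le cH(\Omega+\Delta). \tag{17}
$$

**Step 4: the last fold.** Since $G$ is anchored, $P(\mathsf 1_{1_d}C^{1_d})\le1+V$. Split $\mathsf 1_{1_d}A^{1_d}\psi$ according to whether $C^{1_d}>n$. Use the first absolute moment on that event and the variance on its complement.

By (15), conditionally on the first $H$ folds, the mean absolute sampling error of $\hat\theta$ is at most

$$
\frac e\delta\,\Omega\left\{2(1+V)+\sqrt{n(1+V)/N_0}\right\}\le c\Omega(1+V).
$$

Its expectation is at most $cH\Omega$. Together with (17), this proves the theorem. ∎

## Appendix D. Proofs of the corollaries

*Proof of Corollary 5.1.* By (7), it suffices to find the exponent of $\Omega_G(N)$. Index the patterns by layer $k$ and position $j$. Then

$$
F_G=\prod_{k=1}^H\Big\{1+\sum_j\chi(z_{kj})\Big\},\qquad S_G=\prod_{k=1}^H\Big(1+\sum_jz_{kj}\Big).
$$

Let $\gamma=\min\{\gamma_m(\delta),1/2\}$, which is nonnegative. Concavity of $\chi$ and the definition of $\gamma_m$ give $F_G\le S_G^{1-\gamma}$. Since $\max\{S,\sqrt{NS}\}\ge N^\gamma S^{1-\gamma}$, we get $\Omega_G(N)\le N^{-\gamma}$.

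Conversely, fix $z>0$, and let $b=\log\{1+m\chi(z)\}/\log(1+mz)$. Assign the value $z$ to all patterns in $\lceil\log N/\log(1+mz)\rceil$ layers, and zero to the others. There are enough layers for large $N$. Then $N\le S_G\le(1+mz)N$ and $F_G=S_G^b$, so

$$
\Omega_G(N)\ge N^{b-1}/(1+mz).
$$

Optimizing over $z$, and recalling that $\Omega_G(N)\ge N^{-1/2}$, gives the exponent.

Next, $\gamma_m\ge1/2$ if and only if $\{1+m\chi(z)\}^2\le1+mz$ for all $z>0$. Substitute $x=\chi(z)$, so that $z=(1+\kappa)x/(\kappa-x)$. The condition becomes

$$
mx^2+(2-m\kappa)x+1-\kappa\ge0\qquad\text{for }0<x<\kappa .
$$

If $m\kappa\le2$, this holds exactly when $\kappa\le1$. If $m\kappa>2$, the vertex lies in $(0,\kappa)$, and the condition holds exactly when the discriminant $m^2\kappa^2-4(m-1)$ is nonpositive. For $m\ge2$, we have $2/m\le2\sqrt{m-1}/m\le1$, so the two cases combine to give (8).

For $m=1$, Bernoulli's inequality gives $1+\chi(z)=(1+z)/(1+\delta z)\le(1+z)^{1-\delta}$. The exponent $1-\delta$ is approached as $z\to0$, so $\gamma_1=\delta$.

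Finally, put $\ell=\log\{1/(1-\delta)\}$ and write

$$
\gamma_m=\inf_{z>0}\frac{\log[(1+mz)/\{1+m\chi(z)\}]}{\log(1+mz)} .
$$

Taking $z=1/\log m$ gives $\limsup\gamma_m\log m\le\ell$. For the reverse bound, note that the numerator is at least $\phi(mz)$, where

$$
\phi(w)=\log\frac{1+w}{1+(1-\delta)w}
$$

increases to $\ell$. Fix $W>0$, and consider three ranges.

- If $mz\le W$, the ratio is bounded below by a positive constant independent of $m$.
- If $W<mz\le m$, the ratio is at least $\phi(W)/\log(1+m)$.
- If $z>1$, the numerator is at least $\ell+\delta\log(1+z)-O(1/m)$, and the denominator is at most $\log m+\log(1+z)$. The ratio is then at least $\min[\{\ell-o(1)\}/\log m,\ \delta]$.

Letting $m\to\infty$ and then $W\to\infty$ completes the proof. ∎

*Proof of Corollary 5.2.* In an available-case graph, every chain is a path. Taking $z\equiv1$ gives $S_G=|\Pi|$ and $F_G\ge a^H|\Pi|$. This proves the lower bound in (9).

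Let $\Pi_k$ be the set of chains of length at most $k$. Since $\chi(z)^2\le z/\delta$, the Cauchy–Schwarz inequality bounds their contribution to $F_G$ by $(\delta^{-k}|\Pi_k|S_G)^{1/2}$. Taking $k=H$ proves the upper bound in (9). Since $\chi(z)\le(1-\delta)z$, the longer chains contribute at most $(1-\delta)^kS_G$. Hence, for every $k$,

$$
\Omega_G(n)\le(1-\delta)^k+\sqrt{\delta^{-k}|\Pi_k|/n}. \tag{18}
$$

Now suppose that all nonzero patterns are present, so that $H=d-1$. Pad a chain in $\Pi_k$ to length $k$ with copies of $1_d$. The result is determined by the step at which each variable first appears, if it ever does. Thus $|\Pi_k|\le(k+1)^d$.

Because $d\le\varepsilon^{-1/2}$, we can choose $k=O\{\log(1/\varepsilon)\}$ with $c_\delta d(1-\delta)^k\le\varepsilon/2$. Then $k=O(d)$. By (18) and Theorem 4.3, a sample size $N=(k+1)^de^{O(d)}$ gives risk at most $\varepsilon$.

For the converse, take $k=\lfloor c'\log(1/\varepsilon)\rfloor$, where $c'\in(0,1/2]$ depends only on $\delta$ and is small enough that $a^k\ge\varepsilon^{1/4}$. Write $d$ as a sum of $k+1$ positive integers $d_0,\dots,d_k$, each at most $2d/(k+1)$. Set $z_r=1$ if the number of variables observed in $r$ is one of the first $k$ partial sums, and $z_r=0$ otherwise. Then

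$$
F_G\ge a^kS_G,\qquad S_G\ge\frac{d!}{d_0!\cdots d_k!}\ge\Big(\frac{k+1}{2e}\Big)^d .
$$

For every $N\le S_G$, Theorem 4.2 gives $\mathfrak R_N\ge a^k/(44d)\ge\varepsilon^{3/4}/44$. This exceeds $\varepsilon$ for large $d$. Hence $\log N(\varepsilon)\ge d\log\log(1/\varepsilon)-O(d)$. ∎

## Appendix E. A related lemma

The following lemma uses a standard offset symmetrization argument; compare Liang, Rakhlin and Sridharan (2015).

**Lemma E.1.** *Let $\mathbb P$ be the empirical measure of $N_0$ independent observations from $P$. Let*

$$
f_\alpha(o)=\varphi\{o,\alpha^\intercal\Phi(o)\}\in[0,b],\qquad\alpha\in\mathbb R^k .
$$

*Suppose that $\varphi(o,\cdot)$ is continuous, and is either nondecreasing for all $o$ or nonincreasing for all $o$. Put $\tau=3k\log(2N_0+2)/N_0$. Then:*

*(a) for $0<\eta\le1$, $\ \mathbb E\sup_\alpha\{|(\mathbb P-P)f_\alpha|-\eta Pf_\alpha\}\le b\tau/\eta$;*

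*(b) $\mathbb E\sup_\alpha\{|(\mathbb P-P)f_\alpha|-Pf_\alpha^2/(2b)\}\le b\tau(1+\log N_0)$.*

*Proof.* By continuity, we may restrict $\alpha$ to rational vectors. Fix a level $v$. Up to a change of the sign of $\Phi$, the sets $\{f_\alpha>v\}$ have the form $\{o:\alpha^\intercal\Phi(o)>c_v(o)\}$, with $c_v(o)\in[-\infty,\infty]$.

A class of this form has Vapnik–Chervonenkis dimension at most $k$ (Wenocur and Dudley, 1981). By Sauer's lemma, it has at most $(2N_0+1)^k$ traces on $2N_0$ points. Let $\mathcal B$ be this class together with the empty set, so that $\mathcal B$ has at most $(2N_0+2)^k$ traces. We claim that

$$
\mathbb E\sup_{B\in\mathcal B}\{|(\mathbb P-P)B|-\eta PB\}\le\min(1,\tau/\eta). \tag{19}
$$

The bound $1$ is immediate. For the other bound, the supremum is at most the sum of its two one-sided versions, as both are nonnegative.

Introduce an independent sample $(o_i')$ and independent random signs $s_i$. Put $e_i=\mathsf 1_B(o_i)-\mathsf 1_B(o_i')$, and note that $e_i^2\le\mathsf 1_B(o_i)+\mathsf 1_B(o_i')$. Jensen's inequality and symmetrization bound the two one-sided expectations by

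$$
\frac1{N_0}\,\mathbb E\sup_{B\in\mathcal B}\sum_i\Big(a_\pm s_ie_i-\frac\eta2e_i^2\Big),\qquad a_\pm=1\pm\frac\eta2 .
$$

Given the samples, the moment generating function of each sum at $\eta/a_\pm^2$ is at most one. Taking the maximum over the traces bounds the display by $a_\pm^2k\log(2N_0+2)/(\eta N_0)$. Since $a_+^2+a_-^2\le3$, (19) follows.

Now write $f_\alpha=\int_0^b\mathsf 1_{f_\alpha>v}\,dv$. Integrating (19) with a constant $\eta$ proves (a). For (b), use $\eta=v/b$ at level $v$. We have

$$
\int_0^b\frac vbP(f_\alpha>v)\,dv=\frac{Pf_\alpha^2}{2b},\qquad
\int_0^b\min\Big(1,\frac{b\tau}v\Big)dv\le b\tau(1+\log N_0),
$$

where the last inequality uses $\tau\ge1/N_0$. ∎
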